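# Optimal Tracking Rates for Time-varying Composite Optimization with Incomplete Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of the minimizer of a composite cost on $\mathbb R^n$ when that minimizer moves by at most $\sigma$ per step. The smooth, strongly convex term is observed through $M$ function values per step, after which the nonsmooth term is disclosed. With $M=n+1$, the online proximal-gradient method has error $\mathcal O(\sigma)$. We determine the optimal error, up to logarithmic factors, for every budget $2\le M\le n$. If $p=n+1-M$ values are missing, it is $\sigma^{2/3}$ for $p=1$, $\sigma^{3/5}$ for $p=2$, and $\sigma^{p/(2p-1)}$ for $p\ge3$. Treating the missing information as gradient noise gives only $\sigma^{1/3}$. The lower bounds hold for all randomized algorithms. Even advance knowledge of all the nonsmooth terms does not restore the linear rate when a single value is missing.

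## I. Introduction and Problem Formulation

Online proximal-gradient methods follow the solution $x_k^*$ of

$$\min_{x\in\mathbb R^n}\ f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots \tag{1}$$

Here $g_k$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and the convex function $h_k$ encodes constraints or regularization. Suppose that $\|x_k^*-x_{k-1}^*\|\le\sigma$. Ajalloeian, Simonetto and Dall'Anese [1] proved that one inexact step per sample gives

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\alpha\gamma_e+\gamma_\epsilon+\rho\sigma}{1-\rho}, \tag{2}$$

where $\alpha$ is the step size, $\rho<1$ is the contraction factor, and $\gamma_e,\gamma_\epsilon$ bound the gradient and proximal errors. They proposed such bounds as a guide to allocating resources, and in their experiment they estimated the gradient from $M$ function values.

When $M=n+1$, finite differences make $\gamma_e$ negligible. When $M\le n$, the estimation error is proportional to $\|\nabla g_k\|$, which need not vanish at the solution of a composite problem. The bound (2) then does not tend to zero with $\sigma$. This paper asks how much of that loss is unavoidable. The question arises in settings such as the following.

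*Example 1: Networks with measured costs.* Each value of $g_k$ requires an experiment on a physical system, so few are available before the system changes. The capacity and routing constraints in $h_k$ are known data.

*Example 2: Regularized black-box models.* Each value of $g_k$ requires a simulation, while $h_k$ is an explicit nonseparable penalty.

*Notation.* $\mathcal B$ is the closed Euclidean unit ball. A vector is split as $v=(v_1,v')$. We write $\ell=\log(1/\sigma)$. Positive constants $c,C$ depend only on $n,\mu,L$ and a bound $G$ on $\|\nabla g_k(0)\|$. The minimizers lie in $\mathcal B$, and $\sigma$ is sufficiently small in terms of these parameters.

We keep the order of operations of [1]. At time $k$, an algorithm first evaluates $g_k$ at $M$ points of $2\mathcal B$, chosen one after another. It then receives $h_k$ and outputs $x_k$. It knows $n,\mu,L,G,\sigma$, may randomize, and has unrestricted memory and computation. For $2\le M\le n$, put

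$$p=n+1-M,\qquad a=\begin{cases}p,&p\le2,\\ p-1,&p\ge3,\end{cases}\qquad \vartheta=\frac{a+1}{2a+1}. \tag{3}$$

Tracking with inexact gradients was also analyzed in [2], and lower bounds with full gradients appear in [3]. Multi-point feedback goes back to [4], and zeroth-order tracking under bounded variation of the cost is studied in [5]. For a fixed composite cost, variance reduction removes the estimation error by reusing old measurements [6]. Related online guarantees depend on the variation or predictability of the gradients [7]–[9], which small drift of the minimizers does not control. The two-point regret bound of [10], for a fixed domain, yields an average distance of order $\sigma^{1/4}$.

The best earlier guarantee we know for (1) follows from [11]. It treats the estimator as a stochastic gradient with bounded variance and gives error $\mathcal O(\sigma^{1/3})$. The contributions of this paper are as follows.

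- An algorithm attains error $\mathcal O(\sigma^\vartheta\ell^4)$. Since $\vartheta>1/2$, this improves the exponent $1/3$ for every $M\ge2$.
- No algorithm improves the exponent $\vartheta$, for any $n$ and $M$.
- If all the $h_k$ are known in advance, $n+1$ values remain necessary for error $\mathcal O(\sigma)$. For $p\ge4$, advance knowledge is worth at most one additional value.

These results concern information in fixed dimension. Function values are exact, the constants grow quickly with $n$, and the algorithm does far more work on $h_k$ than one proximal step.

## II. Online Algorithm

The algorithm repeatedly compares two candidate locations of the minimizer. In each comparison, one statistic maintains coordinates in which the unknown part of the gradient is usually bounded. A second statistic uses those coordinates to vote for a candidate. Set

$$\eta=\frac{\mu}{4L},\qquad D=G+2L,\qquad \zeta=\frac1{300(n+1)^2},\qquad b=\lceil\ell^6\rceil,$$

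$$s=\frac{nb\sigma}{\zeta},\qquad r_*=\sigma^\vartheta\ell^4,\qquad N=b\left\lceil\sigma^{\vartheta-1}\ell^2/b\right\rceil .$$

A comparison lasts $N$ steps, divided into blocks of length $b$. Its candidates are $x\pm2re\in\mathcal B$, with $\|e\|=1$ and $r\ge r_*/16$. It is *valid with sign* $\iota\in\{-1,1\}$ if

$$\|x_k^*-(x+2\iota re)\|\le\eta r$$

at all its steps. Let $K_0$ be the convex hull of the two balls of radius $2\eta r$ around the candidates, and set

$$\Gamma=\frac{15Lr^2+4Ds}{\zeta},\qquad \varepsilon=\frac{\mu r^2}{4\Gamma}.$$

*Coordinates.* Each block uses a convex body $K\subseteq K_0$. Let $\bar z$ and $\Sigma$ be the mean and covariance of the uniform law on $K$. Choose $A$ such that $AA^{\mathsf T}=(n+1)^2\Sigma$ and $A^{\mathsf T}e=(-\|A^{\mathsf T}e\|,0,\dots,0)$. Put $w(z)=A^{-1}(z-\bar z)$.

A convex body with mean zero and identity covariance lies in $(n+1)\mathcal B$ [12, Theorem 4.1]. Hence $\|w(z)\|\le1$ on $K$. Define

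$$\tilde h_k(z)=\inf_y\{h_k(y)+D\|z-y\|\},\qquad v_k=\frac{A^{\mathsf T}(\nabla g_k(x)+q_k)}{\Gamma},$$

where $q_k$ is the least-norm subgradient of $\tilde h_k$ at $\bar z$.

*Measurements.* To measure $\langle y,v_k\rangle$, evaluate $g_k$ at $x$ and $x+tAy$. Once $h_k$ is disclosed, the difference quotient gives this number with error at most $Lt\|Ay\|^2/(2\Gamma)$. We choose $t>0$ so that the error is at most $\sigma$ and $x+tAy\in2\mathcal B$. Thus $M$ values provide $M-1$ measurements.

*Localization statistic.* Draw $\theta\sim\mathcal N(0,I_n)$, measure $d=\langle\theta,v_k\rangle$, and form the polynomial

$$\hat S_k(w)=3\arctan(d)\,\langle\theta,w\rangle+\tfrac12\log(1+d^2)\big(\langle\theta,w\rangle^2-\|w\|^2\big). \tag{4}$$

The logarithm makes the statistic insensitive to the unknown size of $v_k$. Lee and Valiant [13] used a related logarithmic device to generate cuts for a fixed function. Volume arguments with centroid cuts are classical; see [14] for an online use.

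*Decision statistic.* Suppose both slices $H_\pm=\{z\in K:\langle e,z-x\rangle=\pm r\}$ are nonempty. Define

$$\Phi_\pm(v)=\min_{z\in H_\pm}\big\{\tilde h_k(z)-\langle q_k,z\rangle+\Gamma\langle v,w(z)\rangle\big\},\qquad \Xi_k=\frac{\|A^{\mathsf T}e\|}{2r\Gamma}(\Phi_--\Phi_+).$$

The coordinate $w_1$ is constant on each slice, and is larger on $H_-$ by $2r/\|A^{\mathsf T}e\|$. Moreover, $r\le\|A^{\mathsf T}e\|\le3(n+1)r$. Consequently $\Xi_k$ has the form

$$\Xi(v)=v_1+\varphi_+(v')-\varphi_-(v'), \tag{5}$$

where $\varphi_\pm$ are convex, $2(n+1)$-Lipschitz, and determined by $h_k$ and $K$.

Lemma 1 below supplies a law $\pi$ on $\mathbb R^{p+1}$ that does not depend on $\varphi_\pm$. Draw $\xi\sim\pi$. Measure the last $n-p-1$ coordinates of $v_k$, and the inner product $d$ of $\xi$ with its first $p+1$ coordinates. This takes $M$ values. Fix the last coordinates in $\Xi_k$ at their measured values. For the resulting function, Lemma 1 with $\Lambda=2(n+1)$ supplies a coefficient $\gamma(\xi)$ and a bound $V$. The vote is

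$$Y_k=\operatorname{Re}\big(\gamma(\xi)e^{\mathrm id}\big),\quad\text{clipped to }[-16V,16V]. \tag{6}$$

---

**Comparison of two candidates**

Initialize $K=K_0$. For each of the $N$ steps:

**[S1]** Toss a fair coin. Take the localization measurement on heads and the decision measurements on tails.

**[S2]** Receive $h_k$. Form (4) on heads or (6) on tails, and set the other statistic to zero.

**[S3]** At the end of a block, let $\hat S=(2/b)\sum_k\hat S_k$, summed over that block. Project its quadratic part onto the positive semidefinite cone. Update

$$K'=\{z\in K:\hat S(w(z))\le5\zeta\},\qquad K\leftarrow(K'+b\sigma\mathcal B)\cap K_0 .$$

Return the sign of $\sum_kY_k$.

Stop early if $K$ has empty interior or one of $H_\pm$ is empty. In that case, return $+1$ if $K$ contains a point with $\langle e,z-x\rangle\ge r$, and $-1$ otherwise.

---

*Tracking.* Time is divided into cycles. A cycle starts with $y=0$ and $R=1$, and repeats the following while $R\ge r_*$:

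1. Take an $(\eta R/32)$-net of $\mathcal B\cap(y+R\mathcal B)$ with at most $C$ points.
2. Compare every pair of net points at distance at least $R/4$.
3. Replace $y$ by a point that lost no comparison, or by any net point if there is none. Halve $R$.

Cycles are padded to a common length of at most $C\ell N$. During a cycle, the algorithm outputs the final $y$ of the preceding cycle, or $0$ in the first cycle. Projecting this output onto the closure of $\operatorname{dom}h_k$ does not increase its error.

## III. Performance Analysis

An instance is a sequence $(g_k,h_k)$, fixed in advance, that satisfies the following conditions.

**Assumption 1.** Each $g_k:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\|\nabla g_k(0)\|\le G$. Here $0<\mu\le L$ and $G>0$.

**Assumption 2.** Each $h_k$ is proper, convex and lower semicontinuous.

**Assumption 3.** For all $k$, $\|x_k^*\|\le1$ and $\|x_{k+1}^*-x_k^*\|\le\sigma$.

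The optimal tracking error is

$$\mathcal E_M(\sigma)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\mathbb E\|x_k-x_k^*\| .$$

The first lemma gives the cost of detecting the sign of (5) from one linear measurement. It uses random Fourier sampling, as in [15]. The exponent $a$ comes from the structure of (5).

**Lemma 1.** *Let $p\ge1$, $\Lambda\ge1$ and $0<\varepsilon<1/2$. There are a law $\pi$ on $\mathbb R^{p+1}$ and a number $V=C_{p,\Lambda}\,\varepsilon^{-a}\log^2(1/\varepsilon)$ with the following property. For every $\Xi$ of the form (5) on $\mathbb R^{p+1}$ with convex $\Lambda$-Lipschitz $\varphi_\pm$, there is a complex function $\gamma$ such that $\mathbb E_\pi|\gamma(\xi)|^2\le V$ and, for $\iota=\pm1$,*

$$\iota\,\Xi(t)\ge\varepsilon\quad\Longrightarrow\quad \iota\,\mathbb E_\pi\operatorname{Re}\big(\gamma(\xi)e^{\mathrm i\langle\xi,t\rangle}\big)\ge\mathbf 1\{\|t\|\le1\}.$$

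*Proof.* See Appendix A.

**Lemma 2.** *A comparison that is valid with sign $\iota$ returns $\iota$ with probability at least $1-\sigma^2$, conditionally on the past.*

*Proof.* See Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold and let $2\le M\le n$. At every time after its first cycle, the algorithm of Section II satisfies*

$$\mathbb E\|x_k-x_k^*\|\le3\sigma^\vartheta\log^4(1/\sigma).$$

*Proof.* See Appendix C.

**Theorem 2.** *For every $2\le M\le n$,*

$$\mathcal E_M(\sigma)\ge\sigma^\vartheta\log^{-C}(1/\sigma).$$

*This holds even when each $g_k$ is quadratic with Hessian $\mu I$ and each $h_k$ is polyhedral.*

*Proof.* See Appendices D and E.

The two theorems identify the exponent for every budget. The hard instances are perfectly conditioned, and the loss is caused by the coupling of coordinates in $h_k$. Indeed, if $h_k$ is separable, two values give one coordinate of the proximal-gradient step to any desired accuracy. Updating a random coordinate multiplies the mean squared error by at most $1-(1-\rho^2)/n$, so the tracking error is $\mathcal O(\sigma)$.

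One could try to avoid the loss by inspecting $h_k$ before choosing the measurements. Let $\mathcal E_M^{\rm pre}(\sigma)$ be the optimal error when the entire sequence $(h_k)$ is disclosed at the start.

**Theorem 3.** *For every $2\le M\le n$,*

$$\mathcal E_M^{\rm pre}(\sigma)\ge\sigma^{3/4}\log^{-C}(1/\sigma).$$

*If $p\ge3$, then also*

$$\mathcal E_M^{\rm pre}(\sigma)\ge\sigma^{(p-1)/(2p-3)}\log^{-C}(1/\sigma).$$

*Proof.* See Appendices D and F.

For $p\ge4$, the last exponent is the one that Theorem 1 attains with $M+1$ values. We do not determine the exact exponent of $\mathcal E_M^{\rm pre}$.

These results answer the allocation question at high sampling rates. Suppose that the drift is proportional to the sampling interval, and the interval to $M$. Raising $M$ to $n+1$ changes $\sigma$ by a constant factor and gives error $\mathcal O(\sigma)$ by (2). Every smaller budget loses a power of $\sigma$ in the worst case.

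## IV. Illustrative Example

The table lists the exponents of $\sigma$; larger is better.

| Missing values $p$ | 1 | 2 | 3 | 4 | 5 | $p\to\infty$ |
|---|---|---|---|---|---|---|
| Stochastic proximal gradient [11] | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| Optimal exponent | 2/3 | 3/5 | 3/5 | 4/7 | 5/9 | 1/2 |
| Upper limit with $(h_k)$ known | 3/4 | 3/4 | 2/3 | 3/5 | 4/7 | 1/2 |

The following informal calculation explains the first column. Let $n=M=2$, and constrain $x$ to a segment of length about $r$. The segment can tilt by an angle of order $\sigma/r$ at each step. The gradient may have a normal component of order one, whereas the position of the minimizer affects its tangential component only by order $r$.

A direction chosen before the tilt is known isolates this signal with probability about $r^2/\sigma$. While waiting for such a step, the minimizer can move by $\sigma^2/r^2$. Equating this distance to $r$ gives $r=\sigma^{2/3}$.

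## Appendix

### A. Proof of Lemma 1

Constants in this proof depend on $p$ and $\Lambda$. The function $\Xi$ is $(1+2\Lambda)$-Lipschitz. Put $\delta=\varepsilon/(2+4\Lambda)$.

Fix a smooth $\chi:\mathbb R^{p+1}\to[0,1]$ that equals one on $2\mathcal B$ and is supported in $3\mathcal B$. Fix a smooth probability density $\psi$ supported in $\mathcal B$, and let $\psi_\delta$ be its rescaling to $\delta\mathcal B$.

If $\Xi$ has no zero in $3\mathcal B$, let $U=\pm\chi$ according to its sign there. Otherwise $|\Xi|\le C$ on $3\mathcal B$, and we let

$$U=\begin{cases}\chi\cdot\max\{-1,\min\{1,2\Xi/\varepsilon\}\},&p=1,\\ 2\chi\,\Xi/\varepsilon,&p\ge2.\end{cases}$$

If $\iota\Xi(t)\ge\varepsilon$, then $\iota\Xi\ge\varepsilon/2$ on $t+\delta\mathcal B$. In every case $\iota U\ge\chi$ on that ball, so

$$\iota(U*\psi_\delta)(t)\ge\mathbf 1\{\|t\|\le1\}. \tag{7}$$

Define $Q(\xi)=(1+\delta\|\xi\|)^{-p-2}$ and

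$$W(\xi)=\begin{cases}1+\|\xi\|^2,&p=1,\\(1+\xi_1^2)(1+\|\xi'\|)^3,&p\ge2.\end{cases}$$

Let $\pi$ have density $Q/(ZW)$, where $Z=\int Q/W$. Let $\gamma$ be the Fourier transform of $U*\psi_\delta$ divided by this density, with the normalization for which inversion gives

$$\mathbb E_\pi\,\gamma(\xi)e^{\mathrm i\langle\xi,t\rangle}=(U*\psi_\delta)(t).$$

The sign property now follows from (7). Since $|\hat\psi(\delta\xi)|\le CQ(\xi)$,

$$\mathbb E_\pi|\gamma|^2\le CZ\int|\hat U|^2WQ. \tag{8}$$

Direct integration gives $Z\le C\max\{1,\varepsilon^{3-p}\}\log(1/\varepsilon)$. If $U=\pm\chi$, the integral in (8) is bounded and the claim follows. Two cases remain.

*Case $p=1$.* The clipped function has gradient at most $C/\varepsilon$, supported on $\{|\Xi|\le\varepsilon/2\}$. This set meets each line parallel to the first axis in an interval of length $\varepsilon$. Hence $\|U\|_2^2+\|\nabla U\|_2^2\le C/\varepsilon$. By Plancherel's identity, (8) is at most $C\varepsilon^{-1}\log(1/\varepsilon)$.

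*Case $p\ge2$.* Let $F$ be either $\chi\Xi$ or $\partial_1(\chi\Xi)=(\partial_1\chi)\Xi+\chi$. For $y=(0,y')$ with $\|y\|\le1$, write

$$\Delta_y^2F(t)=F(t+y)-2F(t)+F(t-y).$$

Lipschitz continuity gives $\|\Delta_y^2F\|_\infty\le C\|y\|$.

The second difference of a convex $\Lambda$-Lipschitz function is nonnegative, and its integral along any line parallel to $y$ is at most $2\Lambda\|y\|^2$. The other terms in the product rule for $\Delta_y^2F$ are $\mathcal O(\|y\|^2)$ on a bounded set. Therefore $\|\Delta_y^2F\|_1\le C\|y\|^2$, and so $\|\Delta_y^2F\|_2^2\le C\|y\|^3$. Plancherel's identity gives

$$\int|\hat F(\xi)|^2\sin^4(\langle\xi,y\rangle/2)\,d\xi\le C\|y\|^3 .$$

Take $y'$ of length $1/\lambda$ along each coordinate axis and add the inequalities. For $\lambda\ge1$ this yields

$$\int_{\lambda\le\|\xi'\|\le2\lambda}|\hat F|^2\le C\lambda^{-3}.$$

The region $\|\xi'\|\le1$ contributes at most $C$. Summing over dyadic $\lambda$ and the two choices of $F$,

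$$\int|\hat U|^2WQ\le C\varepsilon^{-2}\sum_{j\ge0}(1+\delta2^j)^{-1}\le C\varepsilon^{-2}\log(1/\varepsilon).$$

Thus (8) is at most $C\varepsilon^{-\max\{2,p-1\}}\log^2(1/\varepsilon)$, as required. ∎

### B. Proof of Lemma 2

Optimality gives $-\nabla g_k(x_k^*)\in\partial h_k(x_k^*)$, and this vector has norm at most $D$. Hence $\tilde h_k$ is finite, convex and $D$-Lipschitz, and

$$-\nabla g_k(x_k^*)\in\partial\tilde h_k(x_k^*). \tag{9}$$

*Step 1: The mean of the localization statistic.* Put $\tau=\|v_k\|$ and $m=\langle v_k,w\rangle/\tau$, with $m=0$ if $\tau=0$. For an exact measurement, Gaussian integration by parts shows that (4) has mean

$$S_k(w)=3\alpha_km+\beta_km^2,\qquad \alpha_k=\mathbb E\frac{\tau}{1+\tau^2\theta_1^2},\qquad \beta_k=\mathbb E\frac{\tau^2\theta_1^2}{1+\tau^2\theta_1^2}.$$

Restricting the first expectation to $|\theta_1|\le1/\tau$ gives $\alpha_k\ge\min\{1,\tau\}/3$. We also have $\alpha_k\le\min\{\tau,1.26\}$ and $\beta_k\le\min\{1,\tau^2\}$. Hence $\beta_k\le3\alpha_k$, and $S_k\le5$ on $\mathcal B$. If $\tau\ge1$, then $\beta_k\ge\mathbb P(|\theta_1|\ge1)/2\ge1/7$.

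For $w\in\mathcal B$,

$$\langle v_k,w\rangle\le\zeta\quad\Longrightarrow\quad S_k(w)\le4\zeta. \tag{10}$$

Indeed, $S_k(w)\le0$ when $-1\le m\le0$. When $m>0$, we have $S_k(w)\le3\tau m+\tau^2m^2\le4\zeta$.

Let $\bar S$ be the average of $S_k$ over a block. Given the history before the block, its statistics are independent. Since $\|v_k\|\le C/\sigma$, their coefficients are at most $C\ell^2$ on the event $\|\theta\|^2\le C\ell$. The constant can be chosen so that this event fails with probability at most $\sigma^5$.

Truncation to this event and the measurement errors change the mean coefficients by $o(1)$. Hoeffding's inequality bounds the probability of any fixed deviation by $C\exp(-cb/\ell^4)$. The semidefinite projection does not increase the Frobenius error, because $\bar S$ is convex. Thus, with conditional probability at least $1-\sigma^4$,

$$|\hat S-\bar S|\le\zeta\quad\text{on }\mathcal B. \tag{11}$$

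There are at most $1/\sigma$ blocks. In Steps 2–4, assume that (11) holds in all of them.

*Step 2: The minimizer is retained.* We claim that $x_k^*+s\mathcal B\subseteq K$ at every step. This holds in the first block because $s\le\eta r$.

Suppose it holds in a block whose last minimizer is $u$. By (9) and monotonicity of $\partial\tilde h_k$,

$$\langle\nabla g_k(x_k^*)+q_k,\ x_k^*-\bar z\rangle\le0 .$$

For $z\in u+s\mathcal B$ and $k$ in the block, $\|z-x_k^*\|\le2s$. Also $\|x-x_k^*\|\le3r$ and $\operatorname{diam}K_0\le5r$. Therefore

$$\Gamma\langle v_k,w(z)\rangle=\langle\nabla g_k(x)+q_k,\ z-\bar z\rangle\le15Lr^2+4Ds=\zeta\Gamma .$$

By (10) and (11), $u+s\mathcal B\subseteq K'$. The enlargement by $b\sigma$ covers the drift in the next block, and validity keeps these balls inside $K_0$. This proves the claim.

An early stop is therefore correct. The body $K$ has interior and contains a point beyond the slice on the side $\iota$. If it also reached the opposite slice, convexity would make both slices nonempty. Assume from now on that there is no early stop.

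*Step 3: At least half of the steps have $\|v_k\|\le1$.* Let $\bar\beta$ be the block average of $\beta_k$. The mean of $\bar S(w(z))$ over $K$ equals $\bar\beta/(n+1)^2$. Since $\bar S\le5$, the fraction of $K$ on which $\bar S>6\zeta$ is at least

$$\frac15\left(\frac{\bar\beta}{(n+1)^2}-6\zeta\right).$$

By (11), these points are removed.

The convex set $K'$ contains a ball of radius $s$. Hence $K'+b\sigma\mathcal B$ lies in a translate of $(1+\zeta/n)K'$. The change in $\log\operatorname{vol}K$ during the block is consequently at most

$$3\zeta-\frac{\bar\beta}{5(n+1)^2}.$$

The total decrease is at most $C\ell$, since $K$ always contains a ball of radius $s$. Summing over blocks gives

$$\frac1N\sum_k\beta_k\le\frac1{20}+\frac{C\ell b}{N}\le\frac1{14}.$$

Every step with $\|v_k\|>1$ has $\beta_k\ge1/7$, so at most half of the steps are of this kind.

*Step 4: The sign of $\Xi_k$.* Consider $\iota=1$; the other case is symmetric. Write $u=x_k^*$ and $F(z)=\tilde h_k(z)+\langle\nabla g_k(x),z\rangle$. Then

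$$\Phi_-(v_k)-\Phi_+(v_k)=\min_{H_-}F-\min_{H_+}F .$$

Let $z$ minimize $F$ on $H_-$. We have $\|z-(x-re)\|\le2\eta r$ and $\|u-(x+2re)\|\le\eta r$. Thus $z-u$ differs from $\tfrac32(x-u)$ by at most $\tfrac52\eta r$, and $\|x-u\|\ge\tfrac74r$. By (9),

$$\begin{aligned}F(z)-F(u)&\ge\langle\nabla g_k(x)-\nabla g_k(u),\ z-u\rangle\\&\ge\tfrac32\mu\|x-u\|^2-\tfrac52L\eta r\|x-u\|\ \ge\ 2\mu r^2 .\end{aligned}$$

The segment from $u$ to $z$ meets $H_+$ in its first half. By convexity, $F$ is at most $F(z)-\mu r^2$ at that point. Using $\|A^{\mathsf T}e\|\ge r$, we obtain

$$\iota\,\Xi_k(v_k)\ge2\varepsilon. \tag{12}$$

*Step 5: The vote.* Since $r\ge r_*/16$,

$$\varepsilon^{-1}\le C(1+\ell^6\sigma/r_*^2)\le C\ell^{-2}\sigma^{-1/(2a+1)},\qquad V\le C\sigma^{\vartheta-1}.$$

Using the measured last coordinates changes (12) by at most $C\sigma\le\varepsilon$. Those measurements do not depend on $\xi$, so Lemma 1 applies.

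The error in $d$ changes the mean vote by at most $\sigma\sqrt V=o(1)$. Clipping changes it by at most $V/(16V)=1/16$. Allowing for the coin toss, whenever (11) has held in the preceding blocks,

$$\iota\,\mathbb E[Y_k\mid\text{past}]\ge\tfrac12\mathbf 1\{\|v_k\|\le1\}-\tfrac1{16}-o(1).$$

By Step 3, these conditional means sum to more than $N/8$ on the event that (11) always holds.

Regardless of that event, the centered votes are martingale differences bounded by $32V$, with conditional variances at most $V$. The martingale Bernstein inequality bounds the probability of a deviation of size $N/8$ by $2\exp(-cN/V)\le2\exp(-c\ell^2)$. The total failure probability is at most $\sigma^3+2\exp(-c\ell^2)\le\sigma^2$. ∎

### C. Proof of Theorem 1

During two consecutive cycles, the minimizer moves by at most

$$C\ell N\sigma\le C\sigma^\vartheta\ell^3=o(r_*).$$

Let $u$ be its position at the start of a cycle. Suppose that $\|u-y\|\le R$ at the start of a stage, and let $y^\circ$ be a net point nearest to $u$.

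Throughout the stage, $\|x_k^*-y^\circ\|\le\eta R/16$. Every comparison has $r\ge R/16$, so those involving $y^\circ$ are valid in its favor. If they succeed, $y^\circ$ is undefeated and every undefeated point is within $R/4$ of it. The new $y$ is then within $R/2$ of $u$.

A cycle contains at most $C\ell$ comparisons. By Lemma 2, its final point is within $r_*$ of $u$ with probability at least $1-C\ell\sigma^2$. On this event, the error is at most $2r_*$ throughout the next cycle. The error never exceeds $2$, so its expectation is at most $3r_*$. ∎

### D. Reduction of the lower bounds to a testing problem

From here on, the auxiliary symbols of Section II are reused. For laws $P_\pm$, write $H^2=1-\int\sqrt{dP_+dP_-}$ for the squared Hellinger distance. Total variation satisfies $H^2\le\mathrm{TV}\le\sqrt{2H^2}$.

An *experiment with margin* $\varepsilon\le1$ specifies, for each sign $\iota$, a joint law of a vector $v\in2\mathcal B$ and convex 1-Lipschitz functions $\varphi_\pm$ on $\mathbb R^{n-1}$. The law of $(\varphi_+,\varphi_-)$ must not depend on $\iota$, and (5) must satisfy $\iota\Xi(v)\ge\varepsilon$ almost surely. An observer makes $M-1$ sequential linear measurements of $v$ and then sees $\varphi_\pm$.

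**Lemma 3.** *Suppose that, for every measurement strategy, the two observation laws have squared Hellinger distance at most $H_0^2$. If a positive integer $N$ satisfies $NH_0^2\le1/16$ and $N^2\sigma\le c\varepsilon$, then $\mathcal E_M(\sigma)\ge N\sigma/16$. If $\varphi_\pm$ are nonrandom, the same bound holds for $\mathcal E_M^{\rm pre}(\sigma)$.*

*Proof.* Put $s=\sigma/4$ and $\lambda=G/2$. Divide time into periods of length $2N$, each with an independent uniform sign $\iota$. Within a period, let $r$ run through

$$s,\,2s,\dots,Ns,\,Ns,\dots,2s,\,s.$$

At each step draw a fresh copy of the experiment with sign $\iota$. Define $h_k$ through its conjugate,

$$h_k^*(y)=\max\big\{ry_1+\lambda s\,\varphi_+(y'/\lambda),\ -ry_1+\lambda s\,\varphi_-(y'/\lambda)\big\}, \tag{13}$$

and set

$$\nu=\lambda\Big(\frac{sv_1}{2r},\,v'\Big),\qquad g_k(x)=\frac\mu2\|x\|^2-\langle\nu,x\rangle+u_k .$$

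The constants $u_k$ are independent $\mathcal N(0,T^2)$ variables, with $T$ chosen below. Assumptions 1 and 2 hold, since $\|\nu\|\le G$.

The minimizer satisfies $x\in\partial h_k^*(\nu-\mu x)$. Hence $|x_1|\le r$ and $\|x'\|\le s$. At $\nu$, the first term in (13) minus the second equals $\lambda s\,\Xi(v)$. Moving to $\nu-\mu x$ changes this difference by at most $4\mu r^2$, which is less than $\lambda s\varepsilon$ if $c$ is small enough. Therefore $x_1=\iota r$.

The first coordinate of the minimizer moves by at most $2s$ per step, including between periods. The remaining part also moves by at most $2s$. Its norm is at most $(N+1)s\le1$, so Assumption 3 holds.

At each step, describe the observed values by the first value and the subsequent differences from it. After subtracting known terms, the differences are $M-1$ linear measurements of $v$. Replacing the first value by an independent $\mathcal N(0,T^2)$ variable changes the law of that step by at most $C/T$ in total variation.

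Condition on the algorithm's random seed and the history before a period. These are independent of the new sign. After the replacement, the Hellinger affinity of each step is at least $1-H_0^2$ for every history. The affinity of $N$ steps is thus at least $(1-H_0^2)^N\ge15/16$.

For large $T$, the original observation laws through the $N$th step have total variation at most $1/2$. The first coordinate of the output then fails to have sign $\iota$ with probability at least $1/4$. In that event the error is at least $Ns$.

This holds in every period. Apply the reverse Fatou lemma over the random instance, with errors truncated at one. It gives a fixed instance whose limiting superior expected error is at least $Ns/4$. If $\varphi_\pm$ are nonrandom, so is $(h_k)$, and its early disclosure provides no information. ∎

We use the following consequence. Fix $a'>0$ and let $\varepsilon=\sigma^{1/(2a'+1)}$. Suppose an experiment has margin at least $\varepsilon\ell^{-C}$ and $H_0^2\le\varepsilon^{a'}\ell^C$. Taking $N=\lfloor\varepsilon^{-a'}\ell^{-C'}\rfloor$ with $C'$ large gives an error of at least

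$$\sigma^{(a'+1)/(2a'+1)}\ell^{-C''}. \tag{14}$$

We also use a standard symmetry argument. Suppose that the law of a pair $(\omega,v)$ is invariant under simultaneous orthogonal transformations. Sequential measurement vectors may be taken orthonormal, by Gram–Schmidt and by adding measurements if necessary. Complete them to the rows of an orthogonal matrix $O$, which is a function of the outcomes.

Then $(O\omega,Ov)$ has the law of $(\omega,v)$. This follows by induction, because conditioning on the first $j$ coordinates of $v$ preserves invariance under orthogonal transformations of the others. For such laws, it suffices to consider measurements of the first $M-1$ coordinates.

### E. Proof of Theorem 2

For a uniform unit vector $\omega$, let $\bar\omega$ be its projection onto the last $j$ coordinates, which will be the unmeasured ones. Put $\tau=\|\bar\omega\|$. Then

$$\mathbb P(\tau\le t)\le Ct^j. \tag{15}$$

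The vector $y=\omega-\bar\omega/\tau^2$ is orthogonal to $\omega$, has the same measured coordinates as $\omega$, and satisfies $\|y\|\le1/\tau$.

Given $\omega$, let $z$ have density $\psi^2$ on $\omega^\perp$, where $\psi$ is a fixed smooth, nonnegative, radial function supported in the unit ball.

*Case $p\le2$.* Take $\omega$ uniform on the sphere in $\mathbb R^n$ and $v=\iota\varepsilon\omega+z$. There are $j=p$ unmeasured coordinates. The measurements agree with those of $z+\iota\varepsilon y$, which is a translate of $z$ within $\omega^\perp$. Given $\omega$, their squared Hellinger distance is at most

$$\tfrac12\|\psi(\cdot-\varepsilon y)-\psi(\cdot+\varepsilon y)\|_2^2\le C\min\{1,\varepsilon^2/\tau^2\}.$$

By (15), its expectation is at most $C\varepsilon^p\log(1/\varepsilon)$.

Now condition on $\omega_1\ge3/4$. This event has a fixed positive probability and is determined by $\omega$, which we reveal after the measurements. The bound therefore grows by at most a constant factor. Set

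$$\varphi_+(v')=\langle\omega',v'\rangle/\omega_1,\qquad\varphi_-=0.$$

These functions are 1-Lipschitz, and $\iota\Xi(v)=\varepsilon/\omega_1\ge\varepsilon$. Thus (14) applies with $a'=p$.

*Case $p\ge3$.* We use two laws with matching moments, a standard device in lower bounds [16]. Take $\omega$ uniform on the sphere in $\mathbb R^{n-1}$. Let $J$ be $\mathrm{Binomial}(p,1/2)$ conditioned on $(-1)^J=\iota$, and set

$$v=(0,\ \varepsilon J\omega+z).$$

Let $F$ interpolate the values $F(\varepsilon i)=(-1)^i\varepsilon$, $i=0,\dots,p$, linearly, and be constant outside $[0,p\varepsilon]$. It has bounded slopes and at most $p+1$ breakpoints. Hence $F=F_+-F_-$ with $F_\pm$ convex, piecewise linear and $C$-Lipschitz. Taking $\varphi_\pm(v')=F_\pm(\langle\omega,v'\rangle)/C$ gives margin $\varepsilon/C$.

There are $j=p-1$ unmeasured coordinates of $v'$. The measurements agree with those of $z+\varepsilon Jy$. The two densities of this vector differ by $2^{1-p}$ times a $p$th finite difference of $\psi^2$ with step $\varepsilon y$. Their total variation is therefore at most $C\min\{1,(\varepsilon/\tau)^p\}$.

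By (15), $H_0^2\le C\varepsilon^{p-1}$, and (14) applies with $a'=p-1$. In both cases (13) is polyhedral, and hence so is $h_k$. ∎

### F. Proof of Theorem 3

For the uniform law on the sphere of squared radius $t$ in $\mathbb R^d$, the first $m<d$ coordinates have density

$$P_t(u)=c_{d,m}\,t^{1-d/2}(t-\|u\|^2)^{(d-m-2)/2}\,\mathbf 1\{\|u\|^2<t\}. \tag{16}$$

*The first bound.* It suffices to take $M=n$. Start with $v$ uniform on the sphere of squared radius $t=1+\iota\varepsilon$ in $\mathbb R^n$. Reweight its law by $\chi(v)=\max\{v_1-0.9,0\}$.

On the resulting support, $\|v'\|\le1/2$. Let $\varphi_+(v')=-\sqrt{1-\|v'\|^2}$ on that ball, extended along its tangent as a function of $\|v'\|$, and let $\varphi_-=0$. Both functions are convex and 1-Lipschitz, and

$$\iota\,\Xi(v)=\frac{\varepsilon}{v_1+\sqrt{1-\|v'\|^2}}\ge\frac\varepsilon3 .$$

For a fixed strategy, the outcomes $u\in\mathbb R^{n-1}$ determine a line. Let $z(u)$ be its point nearest the origin and $e(u)$ a unit direction. By the symmetry argument for the unweighted law, the density of the outcomes is proportional to

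$$P_t(u)\sum_\pm\chi\Big(z(u)\pm\sqrt{t-\|u\|^2}\,e(u)\Big),$$

with $d=n$ and $m=n-1$ in (16).

We have $P_{1-\varepsilon}\ge P_{1+\varepsilon}$ on $\{\|u\|^2<1-\varepsilon\}$. The remaining shell has $P_{1+\varepsilon}$-mass at most $C\sqrt\varepsilon$. Hence $\|P_{1+\varepsilon}-P_{1-\varepsilon}\|_1\le C\sqrt\varepsilon$.

On the common support, the two square roots differ by at most $\sqrt{2\varepsilon}$. The weight $\chi$ is Lipschitz, and the normalizing constants are bounded below. It follows that $H_0^2\le C\sqrt\varepsilon$. Apply (14) with $a'=1/2$.

*The second bound.* Let $p\ge3$ and $I=\lceil p\log_2(1/\varepsilon)\rceil$. Choose $i\in\{1,\dots,I\}$ with probability $\pi_i$ proportional to $2^{-i}$, and put $t_i=1+i/I$. Draw $J$ as in Appendix E. Set $v_1=0$, and take $v'$ uniform on the sphere of squared radius $t_i+\varepsilon J$.

Let $F$ interpolate the values $(-1)^j\varepsilon$ at the radii $\sqrt{t_i+\varepsilon j}$ linearly, and be constant outside their range. Its slopes are bounded and it has at most $(p+1)I$ breakpoints. Thus $F=F_+-F_-$, where $F_\pm$ are convex, nondecreasing and $CI$-Lipschitz. The nonrandom functions $\varphi_\pm(v')=F_\pm(\|v'\|)/(CI)$ give margin $\varepsilon/(CI)$.

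By symmetry, use (16) with $d=n-1$ and $m=n-p$. Its exponent is $\beta=(p-3)/2\ge0$. Let $Q_\pm$ be the two observation densities. Then

$$Q_+-Q_-=\sum_i\pi_i\delta_i,\qquad \delta_i=2^{1-p}\sum_{j=0}^p(-1)^j\binom pjP_{t_i+\varepsilon j}.$$

Put $y=t_i-\|u\|^2$. The function $\delta_i$ vanishes when $y<-p\varepsilon$. Its absolute value is at most $C\varepsilon^\beta$ when $|y|\le p\varepsilon$. Differentiating (16) $p$ times in $t$ bounds it by $C\varepsilon^py^{\beta-p}$ when $y>p\varepsilon$. Consequently,

$$\int\delta_i^2\le C\varepsilon^{2\beta+1}=C\varepsilon^{p-2}.$$

For $i<I$, the spheres with index $i+1$ ensure that $Q_++Q_-\ge c\,\pi_iI^{-\beta}$ on the support of $\delta_i$. For $i=I$, use $\pi_I|\delta_I|\le Q_++Q_-$, $\|\delta_I\|_1\le2$ and $\pi_I\le2\varepsilon^p$. The Cauchy–Schwarz inequality gives

$$H^2\le\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le I\sum_i\int\frac{\pi_i^2\delta_i^2}{Q_++Q_-}\le CI^{\beta+1}\varepsilon^{p-2}.$$

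Apply (14) with $a'=p-2$. ∎
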